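# Sharp limits for testing bandedness of high-dimensional Gaussian covariance matrices in relative distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Qiu and Chen (2012) measures the departure of a covariance matrix from $k$-bandedness by its off-band sum of squares, which depends on the units of the variables. We determine what can be detected when the departure is measured by a scale-invariant quantity, the squared relative Frobenius distance per coordinate. For $n$ Gaussian observations in dimension $p$ with $p/(n+k)\to\infty$, we construct alternatives at distance $\{1-o(1)\}k/(n+k)$ or more that no test can detect. If also $n\to\infty$ and $\log p=o(n)$, this obstruction is exact. For diverging $k$, the minimax power jumps from the level $\alpha$ to one at $k/(n+k)$. For fixed $k$, the minimax power at distance $c/n$ tends to $\Phi\{(c-k)_+/2-z_\alpha\}$. Under the same conditions, we find the order of signal needed to estimate a bounded bandwidth.

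## 1. Introduction

Banding is a standard way to estimate a large covariance matrix $\Sigma$ [Bickel and Levina (2008)], and several tests are available for checking that $\Sigma$ is $k$-banded. Cai and Jiang (2011) used the largest sample correlation outside the band. Qiu and Chen (2012) used an unbiased estimator of the off-band sum of squares. Wang, Xu and Zheng (2023) combined $U$-statistics of several orders and raised the question of optimal detection boundaries.

For fixed $k$, the test of Qiu and Chen has power once a fraction of order $1/n$ of $\operatorname{tr}(\Sigma^2)$ lies outside the band, however large $p$ is. Its authors point out that it is not invariant to rescaling individual variables, and that its assumptions allow many zero eigenvalues. These two features limit what acceptance means. A small off-band sum of squares says little about linear combinations with small variance, and these are the ones that matter when a banded approximation is inverted. One would like to improve the test so that it detects every $\Sigma$ that no banded matrix approximates in *relative* error.

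For a known null covariance, whitening reduces this problem to testing $\Sigma=I$. Cai and Ma (2013) gave a test with power $\Phi(c/2-z_\alpha)$ against $p^{-1}\|\Sigma-I\|_F^2\ge c/n$, and proved the rate optimal for bounded $p/n$. Butucea and Zgheib (2016) obtained sharp minimax results over ellipsoids. Hansen, Ploberger and Tong (2026) obtained local power envelopes for dense alternatives. A banded null hypothesis, however, supplies no known whitening. The closest earlier sign of the resulting difficulty is the theorem of Drton, Fox, Käufl and Pouliot (2019), which implies that the likelihood of the banded model is unbounded when $k\ge1$ and $n<p$.

We show that the desired improvement is possible up to an exact limit. A banded covariance can have $k$ directions of very small variance in every $n+k$ consecutive coordinates. A sample of size $n$ cannot locate these directions accurately enough to see dependence among them. A matching test shows that this is the only loss at leading order. In particular, for fixed $k$, the power curve of Cai and Ma is translated by exactly $k$.

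Section 2 defines the problem. Section 3 gives the lower bound, the test and the exact power. Section 4 treats bandwidth estimation. The proofs are in the Appendix.

## 2. Preliminary

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ positive definite. An unknown mean can be removed by $n-1$ orthonormal contrasts, which changes none of our conclusions. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $\mathcal B_k$ be the set of positive definite matrices $B$ with $b_{ij}=0$ for $|i-j|>k$. Put $\|M\|_B=\|B^{-1/2}MB^{-1/2}\|_F$, and define

$$
L(\Sigma,B)=\|\Sigma-B\|_B^2=\operatorname{tr}\{(B^{-1}\Sigma-I)^2\},\qquad
\Delta_k(\Sigma)=\frac1p\inf_{B\in\mathcal B_k}L(\Sigma,B).
$$

The loss $L$ is the criterion of Nagao (1973), and it is the distance of Cai and Ma (2013) after whitening by $B$. The quantity $\Delta_k$ lies in $[0,1)$, vanishes exactly on $\mathcal B_k$, and is unchanged by rescaling individual variables. We consider

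$$
H_{k,0}:\Sigma\in\mathcal B_k\qquad\text{vs.}\qquad H_{k,1}:\Delta_k(\Sigma)\ge\varepsilon .
$$

The minimax power is

$$
\beta_{nk}(\varepsilon)=\sup_\phi\ \inf_{\Delta_k(\Sigma)\ge\varepsilon}\mathrm E_\Sigma\phi ,
$$

where $\phi$ ranges over randomized tests with $\sup_{\Sigma\in\mathcal B_k}\mathrm E_\Sigma\phi\le\alpha$. An empty infimum equals one.

Our positive results use the following framework, which places no condition on the eigenvalues of $\Sigma$.

**Assumption 1.** $n\to\infty$, $p/(n+k)\to\infty$ and $\log p=o(n)$.

## 3. Main results

We first note that the power of the Qiu–Chen test cannot be improved in its own distance. That distance is $1-r_k$, where $r_k=\sum_{|i-j|\le k}\sigma_{ij}^2/\operatorname{tr}(\Sigma^2)$. For a constant $C_*>1$, let $\mathcal U_p=\{\Sigma:\operatorname{tr}(\Sigma^4)\le C_*\operatorname{tr}^2(\Sigma^2)/p\}$.

**Proposition 1.** *Let $n\to\infty$, $n=O(p)$, $k=o(p^{1/4})$ and $c>0$. Among tests of asymptotic level $\alpha$ on $\mathcal B_k\cap\mathcal U_p$, the best limiting worst-case power over $\{\Sigma\in\mathcal U_p:1-r_k\ge c/n\}$ is $\Phi(c/2-z_\alpha)$. The test of Qiu and Chen attains it.*

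This proposition is close to the results for a known null covariance cited above, and it serves as a benchmark. Its limit does not involve $k$. In relative distance the bandwidth does matter.

**Theorem 1.** *Let $n\ge1$ and $k\ge1$ be any sequences with $p/(n+k)\to\infty$. If*

$$
\limsup\ \varepsilon\,(n+k)/k<1,
$$

*then $\beta_{nk}(\varepsilon)\to\alpha$. This remains true if both hypotheses are restricted to matrices with condition number at most $p^{C_0}$, for an absolute constant $C_0$.*

The example behind Theorem 1 is a moving average with random coefficients. Put $K=\lfloor\{p/(n+k)\}^{1/2}\rfloor$ and form $K^2$ consecutive *segments* of $n+k$ coordinates. Any remaining coordinates are independent $N(0,1)$ variables.

Independently for each segment $t$, draw an $(n+k)\times k$ matrix $W_t$ of independent $N(0,1)$ entries. For each $j\le n$, there is almost surely a unique unit vector $\gamma_j$ that is supported on $\{j,\ldots,j+k\}$, has positive $j$th entry, and satisfies $W_t'\gamma_j=0$. Let $\Gamma_t=(\gamma_1,\ldots,\gamma_n)$. Given these matrices, generate segment $t$ of each observation as

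$$
X^{(t)}=\Gamma_tZ^{(t)}+\tau\begin{pmatrix}0_n\\ \xi^{(t)}\end{pmatrix}. \tag{3.1}
$$

Here $Z=(Z^{(t)})_t\sim N(0,\Omega)$ and $\xi=(\xi^{(t)})_t\sim N(0,\Xi)$ are independent, and $\tau>0$ is polynomially small in $p$.

If $\Omega=I$ and $\Xi=I$, then $\Sigma\in\mathcal B_k$. For the alternative we replace $\Xi$ by

$$
\Xi_1=(I_K+\mathbf 1\mathbf 1')\otimes I_{kK}.
$$

This creates long-range dependence in about a fraction $k/(n+k)$ of all directions. When $\tau=0$, each segment is confined to a uniformly random $n$-dimensional subspace. Any $n$ vectors lie in some such subspace, so the sample still has a Lebesgue density after averaging over the $W_t$. Consequently the small second term in (3.1) cannot be seen.

We next construct a test that reaches this limit. Fix $0<\eta<\min(\alpha,1/4)$. Split the sample into three parts of sizes $n_1=n-2\lceil\eta n\rceil$ and $n_2=n_3=\lceil\eta n\rceil$.

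Put $m=\lfloor(1-3\eta)n\rfloor$. Cut the coordinates into $T=\lceil p/(m+k)\rceil$ *blocks* of length $m$, separated by gaps of length $k$. The last block may be shorter. Cut each block in the same way into *windows* of length $\lfloor\sqrt n\rfloor$, separated by gaps of length $k$.

Let $\Sigma_{st}$ be the covariance between blocks $s$ and $t$, and let $\Lambda_t=\Sigma_{tt}$. Let $S_t$ and $\tilde S_t$ be the uncentered sample covariances of block $t$ in the first and second subsamples. A subscript $J$ denotes restriction to a window, and a subscript $R$ denotes restriction to the union of the windows in a block. Matrices on these subsets are padded with zeros when needed.

Let $\hat B_t$ minimize $\|B-\tilde S_t\|_{S_t}$ over the closed convex set

$$
\mathcal C_t=\{B\ k\text{-banded}:\ B\succeq S_t/5,\ \ (1-\eta)S_{t,J}\preceq B_J\preceq(1+\eta)S_{t,J}\ \text{for all }J\}.
$$

This is a constrained form of the generalized least squares fit of Browne (1974). For a positive definite $B$ on a block, put $\mathcal Q(B)=B^{-1}-(B_R)^{-1}\succeq0$. Define

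$$
P_t=\bigoplus_J(\tilde S_{t,J})^{-1},\qquad Q_t=\mathcal Q(S_t)+\mathcal Q(\hat B_t).
$$

Dropping the subscript $t$ denotes the direct sum over blocks. For positive semidefinite direct sums $A$ and $\tilde A$, set

$$
\theta(A,\tilde A)=\sum_{s\ne t}\|A_s^{1/2}\Sigma_{st}\tilde A_t^{1/2}\|_F^2 .
$$

This function is symmetric, bilinear and increasing in each argument. The test estimates

$$
q_1=\theta(S^{-1},S^{-1}),\qquad q_2=\sum_t\min_B\|\Lambda_t-B\|_{S_t}^2,\qquad L_t=L(\Lambda_t,\hat B_t),
$$

$$
q_3=\theta(Q,S^{-1}),\qquad q_4=\theta(P,P),
$$

where the minimum is over all symmetric $k$-banded matrices.

Given the weights, each of these quantities has the form $q=\|\mathcal A(\Sigma)\|_F^2$ for a known affine map $\mathcal A$. From $N$ observations independent of the weights, it has the unbiased estimator

$$
\hat q=\frac1{N(N-1)}\sum_{i\ne j}\langle\mathcal A(X_iX_i'),\mathcal A(X_jX_j')\rangle . \tag{3.2}
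$$

We compute $\hat q_4$ from the first and third subsamples together, and the other estimators from the third alone.

Put $\omega=\min(n,T)^{1/10}$ if $k$ is fixed, and $\omega=\min(n,T,k)^{1/10}$ if $k\to\infty$. The test rejects if any of the following occurs, with (R5) and (R6) used only for fixed $k$:

- (R1) some $\mathcal C_t$ is empty;
- (R2) $\hat q_1>\omega T$;
- (R3) $\hat q_2>T/\omega^4$;
- (R4) $\sum_t\hat L_t^2>\omega(k+1)^2T$;
- (R5) $\hat q_3>T/\omega$;
- (R6) $\hat q_4>2z_{\alpha-\eta}\,p/(n_1+n_3)$.

Only (R6) uses up any of the level in the limit. The other rules ensure that $q_4$ accounts for essentially all of $p\Delta_k$, apart from the at most $kT$ coordinates between blocks.

**Theorem 2.** *Under Assumption 1, if $k\to\infty$ and $\liminf\varepsilon(n+k)/k>1$, then $\beta_{nk}(\varepsilon)\to1$.*

**Theorem 3.** *Under Assumption 1, if $k\ge0$ is fixed and $n\varepsilon\to c\in(0,\infty)$, then*

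$$
\beta_{nk}(\varepsilon)\to\Phi\Big\{\frac{(c-k)_+}{2}-z_\alpha\Big\}.
$$

Theorems 1 and 2 give a sharp threshold at $k/(n+k)$, including for bandwidths proportional to $n$. When $k/n\to\infty$ and $p/k\to\infty$, no fixed distance below one is uniformly detectable. Theorem 3 shows that the $p$ unknown variances cost nothing, whereas each unknown sub-diagonal costs exactly $1/n$.

For fixed $k$, the matrices used in the lower bounds have bounded eigenvalues and trace of order $p$. They therefore satisfy the trace condition of Qiu and Chen.

The Qiu–Chen test itself is far from these limits. Use segments of length $1+k$ in (3.1). Then $\Delta_k\ge\{1-o(1)\}k/(k+1)$ for every $\tau>0$, by Lemma 2 below. Yet as $\tau\to0$, their statistic has the same weak limit under both hypotheses, with or without standardizing the variables.

Our test is designed to prove attainability, and we make no claim about its small-sample accuracy. We also do not determine the threshold under a prescribed smaller bound on the condition number.

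## 4. Bandwidth estimation

The same example limits the estimation of the bandwidth $k_0$. Fix $\bar k\ge2$. Let $\Theta(\varepsilon)$ consist of the positive definite matrices with bandwidth $k_0\le\bar k$ for which either $k_0=0$ or $\Delta_{k_0-1}(\Sigma)\ge\varepsilon$.

**Theorem 4.** *Suppose Assumption 1 holds with $k=\bar k$, and $n\varepsilon\to c\in(0,\infty)$.*

*(i) If $c<1/2$, every estimator satisfies $\liminf\sup_{\Theta(\varepsilon)}\Pr(\hat k\ne k_0)\ge1/2$.*

*(ii) If $c>\bar k$, some estimator satisfies $\sup_{\Theta(\varepsilon)}\Pr(\hat k\ne k_0)\to0$.*

Thus the required signal is of order $1/n$ and does not decrease with $p$, although only $O(p)$ entries are in question. Unlike in Theorems 1–3, the constants here do not match.

## Appendix

Claims are proved along arbitrary sequences of covariance matrices, which gives uniformity. Constants $C$ may change from line to line. They may depend on $\eta$, on the constant $b$ in Lemma 4, and on $k$ when $k$ is fixed.

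We use the following result of Chen, Zhang and Zhong (2010), in the form given by Cai and Ma (2013, equations (8)–(9) and Proposition 2). Let $U$ be the statistic (3.2) with $\mathcal A(M)=M-I$, computed from $N$ observations from $N(0,\Psi)$. Then $\mathrm EU=\|\Psi-I\|_F^2$ and

$$
\operatorname{Var}(U)=\frac{4\{\operatorname{tr}^2(\Psi^2)+\operatorname{tr}(\Psi^4)\}}{N(N-1)}+\frac8N\operatorname{tr}\{\Psi^2(\Psi-I)^2\}. \tag{A.1}
$$

The standardized $U$ is asymptotically $N(0,1)$ if $N$, the dimension and $\operatorname{tr}(\Psi^2)$ diverge and $\operatorname{tr}(\Psi^4)/\operatorname{tr}^2(\Psi^2)\to0$.

For a subspace $\mathcal V$ with basis matrix $A$, put $L_{\mathcal V}=L(A'\Sigma A,A'BA)$. This does not depend on the basis. Writing $\Sigma$ in a $B$-orthonormal basis shows that

$$
L(\Sigma,B)\ge L_{\mathcal V}+L_{\mathcal N}\quad\text{if $\mathcal V$ and $\mathcal N$ are $B$-orthogonal.} \tag{A.2}
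$$

**Lemma 1.** *Let $\|\Psi-I\|\le\delta\le1/10$. Write $\Psi=D+O$, where $D$ is its block-diagonal part for some partition. Every positive definite $B$ that is block diagonal for this partition satisfies $L(\Psi,B)\ge(1-C\delta)\|O\|_F^2$.*

*Proof.* Put $E=D^{-1/2}OD^{-1/2}$ and $A=D^{1/2}B^{-1}D^{1/2}-I$. Then $\|E\|\le C\delta$ and $\|E\|_F\ge\|O\|_F/(1+\delta)$. Since $A$ is block diagonal and $E$ has zero diagonal blocks,

$$
\begin{aligned}
L(\Psi,B)&=\|A\|_F^2+\operatorname{tr}[\{(I+A)E\}^2]\\
&\ge(1-\|E\|^2)\|A\|_F^2-2\|E\|\,\|E\|_F\|A\|_F+\|E\|_F^2 .
\end{aligned}
$$

Minimize over $\|A\|_F$. ∎

**Lemma 2.** *In (3.1), let $\Xi=\Xi_1$. Let $\mathcal N$ be spanned by the columns of those $W_t$ for which $t$ is not a multiple of $K$, each placed on its own segment. For every $B\in\mathcal B_k$,*

$$
L_{\mathcal N}\ge k(K-1)(K-4)=\{1-o(1)\}\,pk/(n+k).
$$

*Proof.* Choose the basis $N_t$ of the range of $W_t$ whose last $k$ rows form the identity. Then $N_t'X^{(t)}=\tau\xi^{(t)}$. In the basis formed by the $N_t/\tau$, the restriction of $\Sigma$ is $I+FF'$, where $F=\mathbf 1_K\otimes I_h$ and $h=k(K-1)$.

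The omitted segments are longer than $k$. Hence the restriction $\bar B$ of $B$ is block diagonal, with $K$ blocks of size $h$. It follows that $u=\operatorname{tr}(\bar B^{-1})=\operatorname{tr}(\bar B^{-1}FF')$.

The matrix $M=\bar B^{-1/2}(I+FF')\bar B^{-1/2}$ has trace $2u$. It dominates a positive semidefinite matrix of rank $h$ and trace $u$, so $\operatorname{tr}(M^2)\ge u^2/h$. Therefore

$$
L_{\mathcal N}\ge u^2/h-4u+Kh\ge(K-4)h .\qquad ∎
$$

**Lemma 3.** *There are absolute constants $C_0,C_2$ for which the following holds as $p\to\infty$. Consider (3.1) with $\tau=p^{-C_2}$ and any number of segments that fit into $p$ coordinates. Uniformly over $\|\Omega-I\|\le1/2$ and $p^{-1}I\preceq\Xi\preceq pI$:*

*(i) $\Sigma$ has condition number at most $p^{C_0}$ with probability $1-o(1)$;*

*(ii) the law of the sample, averaged over the $W_t$, is within $o(1)$ in total variation of the corresponding law with $\tau=0$.*

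*Proof.* Call a quantity *tame* if it is at most $p^C$ for an absolute $C$. Let $z_t$ be the $n\times n$ matrix whose rows are the $n$ copies of $Z^{(t)}$.

A square standard Gaussian matrix of order $j$ has least singular value at most $u$ with probability at most $Cu\sqrt j$ [Edelman (1988)]. So, with probability $1-o(1)$, every $z_t$ and every matrix of $k$ consecutive rows of a $W_t$ has least singular value at least $p^{-3}$. By Markov's inequality, we may also suppose that all $\|z_t\|$ and $\|W_t\|$ are at most $p^2$. We work on this event.

Fix a segment and drop its index. Let $w_l$ be the rows of $W$, and let $\gamma_{lj}$ be the entries of $\Gamma$. The identity $\gamma_{jj}w_j=-\sum_{l>j}\gamma_{lj}w_l$ and $\|\gamma_j\|=1$ give $\gamma_{jj}\ge p^{-5}/2$.

For $i<j$, the vector $\sum_{l\le j}\gamma_{li}w_l=-\sum_{l>j}\gamma_{li}w_l$ lies in the span of $w_{j+1},\ldots,w_{j+k-1}$. Thus, if $v=\Gamma u$,

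$$
\sum_{l\le j}v_lw_l\in u_j\gamma_{jj}w_j+\operatorname{span}(w_{j+1},\ldots,w_{j+k-1}).
$$

Inverting the matrix with columns $w_j,\ldots,w_{j+k-1}$ gives $|u_j|\gamma_{jj}\le p^5\|v\|$. Hence $\|(\Gamma'\Gamma)^{-1}\|$ is tame.

If $v=\Gamma u+(0,\zeta')'$, then $\zeta=N'v$, where $N$ is the basis in the proof of Lemma 2 and has tame norm. So the map $(u,\zeta)\mapsto v$ and its inverse have tame norms. This proves (i) once $C_2$ is fixed.

For $\tau=0$, the data in segment $t$ form the matrix $x_t=z_t\Gamma_t'$. Its row space is the orthogonal complement of the range of $W_t$. This subspace is uniformly distributed and determines $\Gamma_t$.

The linear Blaschke–Petkantschin formula [Schneider and Weil (2008), Theorem 7.2.1] decomposes Lebesgue measure on $n\times(n+k)$ matrices $x_t$. Up to a constant, it is $\det(x_tx_t')^{k/2}$ times Lebesgue measure on $n$-tuples of vectors in an $n$-dimensional subspace, integrated uniformly over subspaces. Therefore $x=(x_t)_t$ has the Lebesgue density

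$$
f(x)\propto\exp\{-\operatorname{tr}(z\Omega^{-1}z')/2\}\prod_t\det(x_tx_t')^{-k/2}\det(\Gamma_t'\Gamma_t)^{-n/2}.
$$

Here $\Gamma_t$ is viewed as a function of $x_t$, and $z$ concatenates the matrices $z_t=x_t\Gamma_t(\Gamma_t'\Gamma_t)^{-1}$.

On our event, $\|x_t\|$ and $\|(x_tx_t')^{-1}\|$ are tame. So the projector $\Pi_t=I-x_t'(x_tx_t')^{-1}x_t$ has a tame Lipschitz constant on a ball of radius $p^{-C}$ about $x$.

The vector $\gamma_j$ spans the kernel of the matrix formed by columns $j,\ldots,j+k$ of $\Pi_t$. That matrix has rank at most $k$ throughout the ball. At the center, $\Pi_t=W_t(W_t'W_t)^{-1}W_t'$, so its $k$th singular value is at least $p^{-5}$. The perturbation bound for singular subspaces [Wedin (1972)] then gives $\gamma_j$ a tame Lipschitz constant on a ball of radius $p^{-C}$. The sign convention is stable because $\gamma_{jj}\ge p^{-5}/2$.

Every matrix that is inverted in $f$, or whose determinant is taken, has tame norm and tame inverse. Hence, for an absolute $C$,

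$$
|\log f(x-y)-\log f(x)|\le p^C\|y\|_F\qquad\text{whenever }\|y\|_F\le p^{-C}.
$$

For fixed $y$, the total variation distance between the laws of $x$ and $x+y$ is $\mathrm E\{1-f(x-y)/f(x)\}_+$. It is therefore $o(1)$, uniformly over $\|y\|_F\le p^{-C-1}$.

The second term of (3.1) adds an independent matrix $y$ with $\mathrm E\|y\|_F^2\le\tau^2p^3$. Taking $C_2=C+3$ proves (ii). ∎

The next lemma uses a dense random perturbation of the identity, as in the work on sharp bounds cited in Section 1. We include a proof that needs no relation between dimension and sample size.

**Lemma 4.** *Let $n,d\to\infty$, fix $b>0$ and put $a^2=b/n$. Let $G$ be a symmetric $d\times d$ matrix with density proportional to $\exp(-d\|G\|_F^2/4)$ on the set $\{\|G\|\le3,\ \|G\|_F^2\le d+\sqrt d\}$. Let $\mathbb P_0=N(0,I)^{\otimes n}$ and $\mathbb P_1=\mathrm E_G\,N(0,I+aG)^{\otimes n}$. If $\limsup\mathrm E_0\phi\le\alpha$, then $\limsup\mathrm E_1\phi\le\Phi(b/2-z_\alpha)$.*

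*Proof.* The restricting set has probability tending to one under the Gaussian orthogonal ensemble. Thus

$$
\|G\|_F^2=d\{1+o_p(1)\},\qquad \mathrm EG_{ij}^2\le C/d. \tag{A.3}
$$

Let $\tilde G$ be an independent copy of $G$. The set is convex, so the law of $(G,\tilde G)$ is the image of the unrestricted Gaussian law under a contraction [Caffarelli (2000)]. Every function $f$ of $(G,\tilde G)$ that is $\lambda$-Lipschitz in the Frobenius norm therefore satisfies

$$
\mathrm Ee^{s(f-\mathrm Ef)}\le e^{s^2\lambda^2/d}. \tag{A.4}
$$

Put $g=\log\det(I-a^2G\tilde G)$ and $g_2=g+a^2\operatorname{tr}(G\tilde G)$. A Gaussian integral shows that the likelihood ratio $\mathcal R=d\mathbb P_1/d\mathbb P_0$ satisfies $\mathrm E_0\mathcal R^2=\mathrm Ee^{-ng/2}$. Differentiation gives Lipschitz constants $Ca^2\sqrt d$ for $g$ and $Ca^4\sqrt d$ for $g_2$.

Expanding the determinant in exterior powers gives

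$$
\mathrm Ee^g=\sum_{j=0}^d(-a^2)^j\,\|\mathrm E(\wedge^jG)\|_F^2\ge1,
$$

because the odd terms vanish under $G\mapsto-G$. By (A.4), it follows that $\mathrm Eg_2=\mathrm Eg\ge-Ca^4$.

Apply Hölder's inequality with fixed conjugate exponents $r,r'$ to $-ng/2=(b/2)\operatorname{tr}(G\tilde G)-ng_2/2$. Then use (A.4), conditionally on $\tilde G$ for the first factor. This yields

$$
\mathrm E_0\mathcal R^2\le\exp\{rb^2(1+d^{-1/2})/4+Cna^4+Cr'n^2a^8\}.
$$

Letting $n\to\infty$ and then $r\downarrow1$ gives $\limsup\mathrm E_0\mathcal R^2\le e^{b^2/4}$.

By (A.1), (A.3) and the stated central limit theorem, $V=nU/(2d)$ tends to $N(0,1)$ under $\mathbb P_0$ and to $N(b/2,1)$ under $\mathbb P_1$. Put $\psi(v)=e^{bv/2-b^2/8}$ and $\psi_M=\min(\psi,M)$, and let $\zeta\sim N(0,1)$. Expanding the square gives

$$
\limsup\mathrm E_0\{\mathcal R-\psi_M(V)\}^2\le\mathrm E\{\psi(\zeta)-\psi_M(\zeta)\}^2,
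$$

and the right side tends to zero as $M\to\infty$.

With $\lambda=\psi(z_\alpha)$, we have $\phi\psi_M\le\lambda\phi+(\psi_M-\lambda)_+$. Hence

$$
\limsup\mathrm E_1\phi\le\lambda\alpha+\mathrm E\{\psi(\zeta)-\lambda\}_+=\Phi(b/2-z_\alpha).\qquad ∎
$$

We turn to the test, under Assumption 1. For $j\le N$, the singular values of an $N\times j$ standard Gaussian matrix lie within $\sqrt j+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [Davidson and Szarek (2001)]. Choose $u$ with $\log p\ll u^2\ll n$. With probability tending to one, simultaneously for all blocks and windows,

$$
C^{-1}\Lambda_t\preceq S_t\preceq5\Lambda_t,\qquad S_{t,J}\approx\Lambda_{t,J},\qquad\tilde S_{t,J}\approx\Lambda_{t,J}. \tag{A.5}
$$

Here $A\approx B$ means $\{1-o(1)\}B\preceq A\preceq\{1+o(1)\}B$, uniformly. We work on (A.5). When conditioning on a subsample, we impose only the parts of (A.5) that concern it. Statements involving $\hat B_t$ refer to the event that (R1) does not occur.

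Define the nonrandom quantities

$$
\vartheta=\theta(\Lambda^{-1},\Lambda^{-1}),\qquad e_t=\min_B\|\Lambda_t-B\|_{\Lambda_t}^2,
$$

with the minimum over symmetric $k$-banded matrices, attained at $B_t^*$. Call block $t$ *good* if $e_t\le1/\omega$, and *bad* otherwise. A banded matrix restricted to $R$ is block diagonal over the windows. So in good blocks

$$
B_t^*\approx\Lambda_t,\qquad\Lambda_{t,R}\approx\bigoplus_J\Lambda_{t,J},\qquad L(\Lambda_t,B_t^*)\le2e_t. \tag{A.6}
$$

For a large constant $C_1$, consider the conditions

$$
\text{(a) }\vartheta\le C_1\omega T,\qquad
\text{(b) }\sum_te_t\le C_1T/\omega^4,\qquad
\text{(c) }\Lambda_{t,R}\preceq C_1\bigoplus_J\Lambda_{t,J}\ \text{ for all }t.
$$

Under (b), there are at most $C_1T/\omega^3$ bad blocks.

**Lemma 5.** *The estimators satisfy the following.*

*(i) $\hat q_1-q_1=o_p(q_1+\omega T)$.*

*(ii) Under (a), $\hat q_2-q_2=o_p(q_2+T/\omega^4)$.*

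*(iii) Given the first two subsamples, $\operatorname{Var}(\hat L_t)\le C$.*

*(iv) For fixed $k$, under (a), $\hat q_3-q_3=o_p(q_3+T/\omega)$.*

*(v) For fixed $k$, under (a)–(c), $(n_1+n_3)(\hat q_4-q_4)/(2p)$ tends in law to $N(0,1)$.*

*Proof.* Condition on the weights. Let $\mathcal K$ be the covariance operator of $\mathcal A(XX')$, and put $\nu=\|\mathcal K\|_F/N$. The Hoeffding decomposition gives

$$
\operatorname{Var}(\hat q)=\frac4N\operatorname{Var}\langle\mathcal A(\Sigma),\mathcal A(XX')\rangle+\frac{2\|\mathcal K\|_F^2}{N(N-1)}\le4q\nu+4\nu^2. \tag{A.7}
$$

Composing $\mathcal A$ with an orthogonal projection cannot increase $\|\mathcal K\|_F$. Isserlis' formula therefore gives

$$
\|\mathcal K\|_F\le2\|A^{1/2}\Sigma A^{1/2}\|_F\,\|\tilde A^{1/2}\Sigma\tilde A^{1/2}\|_F\qquad\text{for }q=\theta(A,\tilde A).
$$

If $A\preceq C\Lambda^{-1}$, then $\|A^{1/2}\Sigma A^{1/2}\|_F^2\le C(\operatorname{rank}A+\vartheta)$.

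For $q_1$, which is of the same order as $\vartheta$, we obtain $\nu\le C(T+\vartheta/n)$. This proves (i). For $q_3$, we have $Q\preceq C\Lambda^{-1}$ and $\operatorname{rank}Q\le CT\sqrt n$. Thus $\nu\le CTn^{-1/4}$, which proves (iv).

Suppose next that the linear part of $\mathcal A(M)$ is a projection of the block-diagonal part of $A^{1/2}MA^{1/2}$, with $A\preceq C\Lambda^{-1}$. Isserlis' formula now gives

$$
\|\mathcal K\|_F^2\le4\sum_{s,t}\|A_s^{1/2}\Sigma_{st}A_t^{1/2}\|_F^4\le C(Tn^2+\vartheta^2). \tag{A.8}
$$

For $q_2$, this yields $\nu\le C(\sqrt T+\omega T/n)=o(T/\omega^4)$, which proves (ii).

Part (iii) follows from (A.1), because $\hat B_t^{-1/2}\Lambda_t\hat B_t^{-1/2}\preceq CI$ and this matrix has order at most $n$.

For (v), condition on the second subsample and put $N=n_1+n_3$. Note that $T\asymp p/n$. Condition (c) gives

$$
P_t\preceq C(\Lambda_{t,R})^{-1}\preceq C\Lambda_t^{-1}. \tag{A.9}
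$$

Let $Y=P^{1/2}X$, taken on the $p-o(p)$ window coordinates. Write its covariance as $\Psi=D+O$, where $D=\bigoplus_tD_t$ is the block-diagonal part. Then $\|D\|\le C$ and $\|O\|_F^2=q_4\le C\omega T$.

By (A.6), $D_t\approx I$ in good blocks, and the bad blocks contain $o(p)$ coordinates. Hence

$$
\operatorname{tr}(\Psi^2)=p\{1+o(1)\},\qquad\operatorname{tr}(\Psi^4)\le C(p+\omega^2T^2).
$$

The statistic $U$ computed from $Y$ is thus asymptotically normal, with variance $\{4+o(1)\}p^2/N^2$.

We have $\hat q_4=U-\sum_tU_t$, where $U_t$ is the same statistic on block $t$. By the equality in (A.7) and by (A.8),

$$
\operatorname{Var}\Big(\sum_tU_t\Big)\le\frac8N\operatorname{tr}[\{(D-I)\Psi\}^2]+C\Big(T+\frac{\omega^2T^2}{n^2}\Big)=o(T^2).
$$

This proves (v). ∎

**Lemma 6.** *Uniformly over $\mathcal B_k$, the rejection probability tends to zero if $k\to\infty$, and to $\alpha-\eta$ if $k$ is fixed. Each rule in use other than (R6) has probability tending to zero.*

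*Proof.* Under the null hypothesis, (a)–(c) hold and $q_1=\cdots=q_4=0$. Also $\Lambda_t\in\mathcal C_t$ by (A.5). In view of Lemma 5, only (R4) remains.

Let $\Pi$ be the projection onto the symmetric banded matrices in the norm $\|\cdot\|_{S_t}$. Projection onto $\mathcal C_t$ factors through $\Pi$ and is nonexpansive. Since $\hat B_t\succeq S_t/5$,

$$
L_t\le25\|\hat B_t-\Lambda_t\|_{S_t}^2\le25\|\Pi(\tilde S_t-\Lambda_t)\|_{S_t}^2 .
$$

Condition on the first subsample. The range of $\Pi$ has dimension at most $m(k+1)$, and each orthonormal coordinate of $\Pi(\tilde S_t-\Lambda_t)$ has variance at most $C/n$. So the right side has mean at most $C(k+1)$.

The right side is a nonnegative polynomial of degree four in Gaussian variables. By hypercontractivity, its second moment is at most $C(k+1)^2$. Lemma 5(iii) then gives $\mathrm E\sum_t\hat L_t^2\le C(k+1)^2T$, and Markov's inequality applies. ∎

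**Lemma 7.** *If $C_1$ is large enough and one of (a)–(c) fails for each $n$, the test rejects with probability tending to one. If (a)–(c) hold, put $B_t=B_t^*$ in good blocks and $B_t=\hat B_t$ in bad blocks. Then, on the acceptance event, $B^{-1}\preceq C\Lambda^{-1}$ and*

$$
p\Delta_k(\Sigma)\le kT+\theta(B^{-1},B^{-1})+o_p\{(k+1)T\}. \tag{A.10}
$$

*Proof.* By (A.5), $q_1\ge\vartheta/25$ and $q_2\ge\sum_te_t/25$. Passing to subsequences, Lemma 5 shows that (R2) occurs with probability tending to one if (a) fails. The same is true of (R3) if (a) holds and (b) fails.

Any $B\in\mathcal C_t$ satisfies

$$
C^{-1}\Lambda_{t,R}\preceq B_R=\bigoplus_JB_J\preceq2\bigoplus_J\Lambda_{t,J}.
$$

Hence (R1) occurs if (c) fails.

Now assume (a)–(c). The bound on $B^{-1}$ follows from (A.5), (A.6) and the definition of $\mathcal C_t$. Extend $B$ to a member of $\mathcal B_k$ by giving the coordinates between blocks zero covariances and a common variance. Letting that variance tend to infinity gives

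$$
p\Delta_k(\Sigma)\le kT+\sum_tL(\Lambda_t,B_t)+\theta(B^{-1},B^{-1}).
$$

The good blocks contribute at most $2\sum_te_t=o(T)$ to the sum. The set of bad blocks is nonrandom. When (R4) does not occur, Lemma 5(iii) and the Cauchy–Schwarz inequality give

$$
\sum_{t\text{ bad}}L_t\le\{C_1T\omega^{-3}\cdot\omega(k+1)^2T\}^{1/2}+O_p(T/\omega^3)=o_p\{(k+1)T\}.\qquad ∎
$$

**Proof of Proposition 1.** Apply Lemma 4 with $d=p$ and $b>c$. The matrix $I+aG$ lies in $\mathcal U_p$ for large $n$, and (A.3) gives $n(1-r_k)\to b$ in probability. Letting $b\downarrow c$ bounds the power of every test.

For Gaussian data, Theorem 2(i) of Qiu and Chen (2012) bounds the limiting power of their test below by $\Phi(\liminf\delta_{nk}-z_\alpha)$. Here

$$
\delta_{nk}=\frac{\|E\|_F^2}{[4n^{-2}\operatorname{tr}^2(\Sigma^2)+8n^{-1}\operatorname{tr}\{(\Sigma E)^2\}]^{1/2}},
$$

and $E$ is the off-band part of $\Sigma$. On $\mathcal U_p$, we have $\|\Sigma\|^2\le(C_*/p)^{1/2}\operatorname{tr}(\Sigma^2)$. With $u=n(1-r_k)\ge c$, it follows that

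$$
\delta_{nk}\ge u\{4+8u(C_*/p)^{1/2}\}^{-1/2}\ge c/2-o(1).\qquad ∎
$$

**Proof of Theorem 1.** Use (3.1) with $\Omega=I$, taking $\Xi=I$ under the null hypothesis and $\Xi=\Xi_1$ under the alternative. By (A.2) and Lemma 2, the alternative eventually satisfies $\Delta_k\ge\varepsilon$ almost surely.

By Lemma 3(ii), the two mixture laws are within $o(1)$ in total variation. So every level $\alpha$ test has average power at most $\alpha+o(1)$. Conditioning both priors on the event in Lemma 3(i) changes these laws by $o(1)$. The constant test has power $\alpha$. ∎

**Proof of Theorem 2.** By Lemma 6, the test eventually has level $\alpha$. Consider any sequence of alternatives. By Lemma 7, we may assume (a)–(c).

Since $\omega=o(k)$, we have $\theta(B^{-1},B^{-1})\le C\vartheta=o(kT)$. On the acceptance event, (A.10) therefore gives

$$
\varepsilon\le\{1+o_p(1)\}\frac{kT}p\le\frac{1+o_p(1)}{1-3\eta}\cdot\frac k{n+k}.
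$$

For small enough $\eta$, this event has probability tending to zero. ∎

**Proof of Theorem 3.** We first bound the power of an arbitrary test. Fix $b>(c-k)_+$ and put $d=nK^2=p\{1-o(1)\}$. In (3.1), take $(\Omega,\Xi)=(I,I)$ under the null hypothesis. Under the alternative take $(I+aG,\Xi_1)$, with $G$ as in Lemma 4 and independent of the $W_t$. For $k=0$, take $\Gamma_t=I$ and omit $\xi$.

By Lemma 3, setting $\tau=0$ changes both mixture laws by $o(1)$. The resulting laws are the images of $\mathbb P_0$ and $\mathbb P_1$ under the same random map. Lemma 4 thus bounds the limiting average power by $\Phi(b/2-z_\alpha)$.

It remains to check the separation. Fix any $B\in\mathcal B_k$. Among the first $n$ coordinates of each segment, place as many windows as possible of length $\ell=\lfloor\sqrt n\rfloor$, separated by gaps of length $k$.

Let $\mathcal V_J$ consist of the vectors supported on window $J$ that are $B$-orthogonal to $\mathcal N$. Only three segments impose constraints, so $\dim\mathcal V_J\ge\ell-3k$. The spaces $\mathcal V_J$ are mutually $B$-orthogonal. Let $\mathcal V$ be their sum.

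Put $\Gamma=\bigoplus_t\Gamma_t$. For $v\in\mathcal V$ we have $v'X=(\Gamma'v)'Z$. The map $\Gamma'$ is injective on $\mathcal V$, since the first $n$ rows of each $\Gamma_t$ form an invertible triangular matrix. The spaces $\Gamma'\mathcal V_J$ are supported on disjoint intervals of length at most $\ell+k$, and their total dimension is $d-o(d)$.

Take orthonormal bases of these spaces and pull them back to $\mathcal V$. In the resulting basis, $B$ restricts to a block-diagonal matrix. The matrix $\Sigma$ restricts to $I+a\bar G$, where $\bar G$ is an orthogonal compression of $G$. The part of $\bar G$ outside its diagonal blocks has squared Frobenius norm at least

$$
\|G\|_F^2-18(d-\dim\mathcal V)-\sum_{|i-j|\le\ell+k}G_{ij}^2=d\{1-o_p(1)\},
$$

by (A.3). This bound is uniform in $B$. Lemmas 1 and 2 and (A.2) now give

$$
p\Delta_k(\Sigma)\ge\{1-o_p(1)\}(b+k)p/n .
$$

Since $b+k>c$, the prior lies in $H_{k,1}$ with probability tending to one. Letting $b\downarrow(c-k)_+$ proves the upper bound on $\beta_{nk}$.

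We now show that this power is attained. For $c\le k$, use the constant test. For $c>k$, use the test of Section 3 with $\eta$ so small that $c>k/(1-3\eta)$. It eventually has level $\alpha$ by Lemma 6. By Lemma 7, we may assume (a)–(c). The task is to replace $\theta(B^{-1},B^{-1})$ in (A.10) by $q_4$.

Fix a block, and let $h\le C\sqrt n$ be the number of its coordinates outside $R$. Write $\mathcal Q(\Lambda_t)=AA'$. Here the $h$ columns of $A$ are $\Lambda_t$-orthonormal and are $\Lambda_t$-orthogonal to all vectors supported on $R$. Then $A'X\sim N(0,I_h)$ is independent of $X_R$.

Let $F_t$ be the least squares coefficient matrix for regressing $A'X$ on $X_R$ in the first subsample, and put $\hat A=A-F_t$. The columns of $\hat A$ span the $S_t$-orthogonal complement of the vectors supported on $R$. Hence

$$
\mathcal Q(S_t)=\hat A(\hat A'S_t\hat A)^{-1}\hat A',\qquad\hat A'S_t\hat A\preceq A'S_tA\preceq5I .
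$$

It follows that

$$
\mathcal Q(\Lambda_t)\preceq10\,\mathcal Q(S_t)+2F_tF_t'. \tag{A.11}
$$

The formula for the mean of an inverse Wishart matrix gives

$$
\mathrm E(F_tF_t')=\frac{h}{n_1-|R|-1}(\Lambda_{t,R})^{-1}\preceq Cn^{-1/2}\Lambda_t^{-1}.
$$

Therefore $\theta(FF',\Lambda^{-1})=O_p(\vartheta/\sqrt n)=o_p(T)$.

In good blocks, apply (A.6) and (A.11) to $\Lambda_t^{-1}=(\Lambda_{t,R})^{-1}+\mathcal Q(\Lambda_t)$. In bad blocks, use $\hat B_t^{-1}=\bigoplus_J(\hat B_{t,J})^{-1}+\mathcal Q(\hat B_t)$ and the constraints defining $\mathcal C_t$. Together with (A.5), both cases give

$$
B^{-1}\preceq\kappa P+C(Q+FF'),\qquad\kappa=\frac{1+o(1)}{1-\eta}.
$$

Apply this inequality to each argument of $\theta$ in turn. Using (A.9) and $B^{-1}\preceq C\Lambda^{-1}$, we obtain

$$
\theta(B^{-1},B^{-1})\le\kappa^2q_4+C\,\theta(Q+FF',\Lambda^{-1})\le\kappa^2q_4+Cq_3+o_p(T).
$$

When (R5) does not occur, Lemma 5(iv) gives $q_3=o_p(T)$. On the acceptance event, (A.10) thus implies

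$$
nq_4/p\ge(1-\eta)^2\{c-k/(1-3\eta)\}-o_p(1).
$$

Acceptance also requires that (R6) does not occur. By Lemma 5(v), the upper limit of the acceptance probability is at most

$$
\Phi\Big[z_{\alpha-\eta}-\frac{(1-\eta)^3}2\Big\{c-\frac k{1-3\eta}\Big\}\Big].
$$

Letting $\eta\downarrow0$ completes the proof. ∎

**Proof of Theorem 4.** (i) Fix $\rho\in(0,1)$ with $\rho^2/(1+\rho^2)>c$. For a $2\times2$ covariance with correlation $\rho$, the smallest loss against a diagonal matrix is

$$
\min_{x,y}\{(x-1)^2+(y-1)^2+2\rho^2xy\}=\frac{2\rho^2}{1+\rho^2}. \tag{A.12}
$$

Reserve $\lfloor p/\sqrt n\rfloor$ independent adjacent pairs of coordinates, each with correlation $\rho$. By (A.2) and (A.12), this ensures $\Delta_0\ge\varepsilon$ for large $n$.

On the other coordinates use (3.1) with $k=1$ and $\Omega=I$, inserting one independent coordinate between consecutive segments. Group the segments into $\{1-o(1)\}p/(2n)$ pairs, and reverse the coordinates of the second segment in each pair. The two coordinates carrying $\xi$ in a pair are then at distance two.

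If the $\xi^{(t)}$ are independent, the bandwidth is one. If they have correlation $\rho$ within each pair, the bandwidth is two. Every $B\in\mathcal B_1$ is diagonal in the basis formed by the vectors $N_t$. So in the second case (A.2) and (A.12) give

$$
n\Delta_1\ge\rho^2/(1+\rho^2)-o(1).
$$

Both priors therefore lie in $\Theta(\varepsilon)$ for large $n$. By Lemma 3, their mixture laws are within $o(1)$ in total variation. This proves (i).

(ii) For each $k\le\bar k$, apply (R1), (R3) and (R4), now with gaps of length $\bar k$ between blocks. Let $\hat k$ be the smallest accepted $k$, or $\bar k$ if none is accepted.

Distinct blocks are independent throughout $\Theta(\varepsilon)$, so $\theta$ vanishes. The proof of Lemma 6 shows that $k_0$ is accepted with probability tending to one. For $k<k_0$, we have $\Delta_k\ge\Delta_{k_0-1}\ge\varepsilon$. By the proof of Lemma 7, acceptance then requires $p\varepsilon\le\bar kT+o_p(T)$. This has vanishing probability if $\eta$ is chosen so that $c>\bar k/(1-3\eta)$. ∎
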